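\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ti}{T^{\mathrm{ideal}}}
\newcommand{\Tp}{T^{\mathrm{pool}}}

\begin{document}
\title{Sharp validity conditions for the cubic goodness-of-fit test in multi-layer stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of communities in a multi-layer network can be tested with the cubic trace of a normalized aggregation matrix. Existing theory for this statistic requires dense layers and $K=o(\sqrt n)$ communities among $n$ nodes. Let $d$ be the expected degree summed over the layers. With exactly recovered labels, we prove asymptotic normality for any number of layers whenever $d\to\infty$ and $K=o(\min\{n,\sqrt{nd}\})$, and show that neither condition can be dropped. We then allow arbitrary data-dependent label errors. For bounded $K$, the number of errors that the test tolerates is $\min\{d^{3/2},\sqrt n,nd^{-3/4}\}$, up to logarithmic factors in the first two terms. This also corrects a previously stated tolerance. Finally, for boundedly many separated communities, we give a modified test that is valid for every diverging $d$ even if a small constant fraction of the input labels is wrong.
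\end{abstract}

\section{Introduction}
A multi-layer network records several kinds of relation on one set of nodes, such as contacts on different platforms or trade in different goods. The multi-layer stochastic block model (multi-layer SBM) describes such data by one partition into communities and one connectivity matrix per layer \cite{holland,han,paul,leilin}. Most algorithms for this model take the number of communities $K$ as an input, so a calibrated test of a candidate value is needed.

For one layer, goodness-of-fit tests have been built from extreme eigenvalues \cite{bickel,lei,wuding}, chi-square statistics \cite{zhang}, cycle counts \cite{jin23,jin25}, and maximum entry-wise deviations \cite{hu21}. The last of these allows $K=o(n/\log^2n)$. Our subject is the cubic trace of the standardized residual matrix, a weighted version of the signed triangle count \cite{bubeck,banerjee}. It was proposed in \cite{dong} for $K=1$ and by Wu and Hu \cite{wuhu} for general $K$. Hu, Chen and Zhu \cite{hcz} recently gave a complete proof of its normal limit for edge probabilities bounded away from zero and one, exactly recovered labels, and $K=o(\sqrt n)$. He, Hu and Bai \cite{hhb} added longer cycles under similar conditions.

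Qing \cite{qing} extended the cubic statistic to $L$ layers; see \cite{qing26} for a singular value test in the directed case. The main theorem of \cite{qing} asserts a standard normal limit for dense layers and balanced communities if
\begin{equation}\label{eq:qing}
LK^2\max(\log n,m^2)/n\to0,
\end{equation}
where $m$ is the number of misclustered nodes. We ask what the actual range of validity is. With $d$ denoting the expected degree summed over layers, we make three contributions.
\begin{itemize}
\item \textbf{Optimal conditions on sparsity and on $K$.} With exact labels, the limit holds for every $L$ if $d\to\infty$ and $K=o(\min\{n,\sqrt{nd}\})$. Neither condition can be dropped. Even for one dense layer, this extends the range $K=o(\sqrt n)$ of \cite{wuhu,hcz} to $K=o(n)$.
\item \textbf{The misclustering threshold.} Our approximation is uniform over all label vectors with at most $m$ errors. For bounded $K$, upper and lower bounds locate the threshold at $\min\{d^{3/2},\sqrt n,nd^{-3/4}\}$. It follows that \eqref{eq:qing} alone is not sufficient. It becomes sufficient once $m=o(n^{1/4}L^{-3/4})$ is added, and this rate is exact.
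\item \textbf{A test that tolerates a linear number of errors.} For boundedly many separated communities, one relabeling step and a pooled normalization give a normal limit from any input with a small constant error rate. The degree may diverge arbitrarily slowly.
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ideal} treats known parameters. Section~\ref{sec:plug} contains the main theorem and its converses. Section~\ref{sec:alg} presents the modified test, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Multi-layer stochastic block model}\label{sec:model}
\begin{defin}[Multi-layer SBM]
Fix $\theta\in[K]^n$ and symmetric matrices $B_1,\dots,B_L\in[0,1]^{K\times K}$. The adjacency matrices $A_\ell$ are symmetric with zero diagonal. The variables $A_{\ell,ij}$, for $\ell\in[L]$ and $i<j$, are independent and $\mathrm{Bernoulli}(B_{\ell,\theta_i\theta_j})$.
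\end{defin}

All parameters may depend on $n$. We test $H_0:K=K_0$ against $H_1:K>K_0$, and we work under $H_0$ except in Theorem~\ref{thm:power}. Let $\cC_a=\{i:\theta_i=a\}$ and $n_a=|\cC_a|$, and put
\[
S=\sum_\ell A_\ell,\qquad E=S-\EE S,\qquad \mu_{ab}=\sum_\ell B_{\ell,ab},\qquad D_{ab}=\sum_\ell B_{\ell,ab}(1-B_{\ell,ab}).
\]
The scale of the problem is described by
\[
\nu=\max_{a,b}\mu_{ab},\qquad d=n\nu,\qquad q=\min(1,\nu),\qquad s=n/K .
\]
The positive constants $C$ and $c_1$ may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a matrix $Q$, we write $Q(U,V)=\sum_{i\in U,j\in V}Q_{ij}$.

\section{Ideal test statistic and its asymptotic normality}\label{sec:ideal}
Let $X_{ij}=E_{ij}/\sqrt{D_{\theta_i\theta_j}}$ and $W=X/\sqrt n$. The ideal statistic of \cite{qing} is $\Ti=\tr(W^3)/\sqrt6$.

\begin{assum}\label{a1}
$d\to\infty$, and $\min_{a,b}D_{ab}\ge\delta\nu$ for a constant $\delta>0$.
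\end{assum}

This assumption concerns only sums over layers. Individual layers may be empty or arbitrarily sparse, and $L$ is unrestricted. The dense setting of \cite{qing} is a special case, with $\nu\asymp L$.

\begin{lem}\label{lem:ideal}
Under Assumption~\ref{a1}, both $\Ti$ and $\tr(E^3)/\sqrt{\operatorname{Var}\tr(E^3)}$ converge in distribution to $N(0,1)$.
\end{lem}

This is a standard type of limit theorem for signed triangles (compare \cite{banerjee,jin25}). The difficulty lies in replacing the parameters by estimates.

\section{Plug-in test statistic and its theoretical properties}\label{sec:plug}
For a label vector $z$, the \emph{block} $ab$ of $z$ is the set of unordered pairs of distinct nodes with labels $a$ and $b$. Let $\hat B^z_{\ell,ab}$ be the average of $A_\ell$ over this block, and put
\[
\hat\mu^z_{ab}=\sum_\ell\hat B^z_{\ell,ab},\qquad \hat D^z_{ab}=\sum_\ell\hat B^z_{\ell,ab}(1-\hat B^z_{\ell,ab}).
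\]
Define zero-diagonal matrices $\hat E^z,R^z$ and a statistic $T(z)$ by
\[
\hat E^z_{ij}=S_{ij}-\hat\mu^z_{z_iz_j},\qquad R^z_{ij}=\frac{\hat E^z_{ij}}{(n\hat D^z_{z_iz_j})^{1/2}},\qquad T(z)=\frac{\tr((R^z)^3)}{\sqrt6}.
\]
If $\hat D^z_{ab}=0$, then $\hat E^z$ vanishes on that block, and we set $0/0=0$. For estimated labels $\hat\theta$, the statistic $T(\hat\theta)$ is that of \cite{qing}.

Let $\cZ_m$ be the set of $z\in[K]^n$ that differ from $\theta$ in at most $m$ places, where $m=m_n\ge0$ is a deterministic integer. Renaming labels does not change $T$, so we always take $\hat\theta$ to be optimally aligned with $\theta$.

\begin{assum}\label{a2}
$\min_an_a\ge c_0n/K$ for a constant $c_0>0$.
\end{assum}

\begin{assum}\label{a3}
$h:=s\sqrt q\to\infty$; equivalently, $K=o(\min\{n,\sqrt{nd}\})$.
\end{assum}

\begin{assum}\label{a4}
With $\chi=K^{3/2}\{(1+\nu)m^2+m/\sqrt\nu\}/n$,
\[
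m\,d^{3/4}/n\to0,\qquad m\,d^{-3/2}\log^3n\to0,\qquad \chi\log^3n\to0 .
\]
\end{assum}

We spell these conditions out in three regimes.
\begin{itemize}
\item \emph{Exact recovery ($m=0$).} Assumption~\ref{a4} is void, so dense networks need only $K=o(n)$. Exact recovery is possible with this many communities. For example, if the edge probabilities are $0.6$ within and $0.2$ between communities and $L\gg\log n$, then thresholding $S$ at $0.4L$ recovers $\theta$ for every $K$.
\item \emph{Bounded $K$.} Assumption~\ref{a3} is automatic. Assumption~\ref{a4} holds if
\begin{equation}\label{eq:bdd}
m=o(nd^{-3/4})\quad\text{and}\quad m\log^3n=o(\min\{d^{3/2},\sqrt n\}).
\end{equation}
Here we use that $\nu m^2/n=(md^{3/4}/n)^2d^{-1/2}=o(n^{-1/2})$ when $\nu\ge1$.
\item \emph{The setting of \cite{qing}.} Suppose that $\nu\asymp L$, that \eqref{eq:qing} holds, and that $m=o(n^{1/4}L^{-3/4})$. Then $\chi\le C(LK^2m^2/n)^{3/4}(Lm^2/n)^{1/4}=o(n^{-1/8})$, and Assumptions~\ref{a3} and~\ref{a4} hold.
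\end{itemize}

The next two lemmas bound the cost of estimating the connectivity matrices and the cost of estimating the labels.

\begin{lem}\label{lem:true}
Under Assumptions~\ref{a1}--\ref{a3}, $\EE(T(\theta)-\Ti)^2\le C/h^2$.
\end{lem}

\begin{lem}\label{lem:unif}
Under Assumptions~\ref{a1}--\ref{a4}, $\max_{z\in\cZ_m}|T(z)-T(\theta)|=o_P(1)$.
\end{lem}

Our main result follows by combining them.

\begin{thm}[Asymptotic null distribution]\label{thm:main}
Under $H_0$ and Assumptions~\ref{a1}--\ref{a4},
\[
\max_{z\in\cZ_m}|T(z)-\Ti|=o_P(1).
\]
Hence $T(\hat\theta)\xrightarrow{d}N(0,1)$ for every estimator with $\PP(\hat\theta\in\cZ_m)\to1$, however it depends on the data.
\end{thm}

The barrier $K=o(\sqrt n)$ in earlier work is the point at which $\|R^\theta-W\|_F$ stops being small. Our proof of Lemma~\ref{lem:true} avoids this norm. It conditions on the edge counts of all blocks in all layers, as exact conditional tests do \cite{karwa}, and shows that the errors from different triples of communities are then essentially orthogonal.

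We now turn to the converses.

\begin{thm}[Sharpness in $d$ and $K$]\label{thm:K}
\leavevmode
\begin{enumerate}
\item[(a)] If $K=L=1$ and $d>0$ is constant, then $T(\theta)$ converges in distribution to a standardized Poisson variable with parameter $d^3/6$.
\item[(b)] Suppose that Assumption~\ref{a1} holds, all communities have size $s\ge2$, and $h=O(1)$. With $\pi_{ab}=\PP(\hat D^\theta_{ab}>0)$,
\[
\EE T(\theta)^2=\Big(1+\frac{2s+1}{(s-1)(s+1)^3}\Big)\binom K3^{-1}\sum_{a<b<c}\pi_{ab}\pi_{bc}\pi_{ca}+o(1).
\]
If $\nu\to0$, or $\nu\to\infty$, or $(L,s)=(1,2)$, then $T(\theta)$ does not converge to $N(0,1)$.
\end{enumerate}
\end{thm}

\begin{thm}[Sharpness in $m$]\label{thm:m}
Let $K=2$ and $n_1=n_2$. In every layer let $B_{\ell,11}=B_{\ell,22}=p$ and $B_{\ell,12}=p/2$, where $p\le1/2$ and $d=nLp\to\infty$. Put $g=\mu_{11}-\mu_{12}$.
\begin{enumerate}
\item[(a)] Let $z$ give label $2$ to a fixed set of $m$ nodes of $\cC_1$ and agree with $\theta$ elsewhere. If $m=o(n)$ and $\liminf md^{3/4}/n>0$, then
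\[
T(z)=\Ti+(1+o_P(1))b_n,\qquad b_n=\sqrt{\frac32}\,\frac{m^2g^3}{\sqrt{nD_{22}}}\Big(\frac1{D_{22}}+\frac1{D_{12}}\Big)\asymp\frac{m^2d^{3/2}}{n^2}.
\]
\item[(b)] If $m/\min\{d^{3/2},\sqrt n,nd^{-3/4}\}\to\infty$, then $\max_{z\in\cZ_m}|T(z)|\to\infty$ in probability.
\end{enumerate}
\end{thm}

Thus, for bounded $K$ and $d=n^\alpha$, the critical number of errors has exponent
\[
\min\{3\alpha/2,\ 1/2,\ 1-3\alpha/4\}.
\]
The first two phases arise because a wrong label changes the weights of the triangles through that node. The third arises because wrong labels leave a signal in the residual matrix.

\begin{rem}
Theorem~\ref{thm:m}(a) contradicts Theorem~1 of \cite{qing} as stated. Take $p=1/2$. Both $(L,m)=(1,\lfloor n^{1/3}\rfloor)$ and $(L,m)=(\lfloor\sqrt n\rfloor,1)$ satisfy \eqref{eq:qing}, yet $b_n\to\infty$. Since $\theta$ is exactly recoverable in these models, such labels can be the output of an algorithm. The proof of Lemma~3 in \cite{qing} treats the estimated edge probabilities as uniformly consistent, which fails in the row of a misclustered node. For algorithms that recover $\theta$ exactly, the conclusion of \cite{qing} is correct and is contained in Theorem~\ref{thm:main}.
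\end{rem}

\section{A pooled testing algorithm and its theoretical guarantees}\label{sec:alg}
When $d$ grows slowly, clustering algorithms make far more than $d^{3/2}$ errors. The first two phases can be removed by normalizing once rather than entry by entry, in the spirit of the self-normalized cycle counts of \cite{jin23,jin25}. Define
\[
\Tp(z)=\tr((\hat E^z)^3)\Big/\Big(6\sum_{i,j,k\text{ distinct}}\hat D^z_{z_iz_j}\hat D^z_{z_jz_k}\hat D^z_{z_kz_i}\Big)^{1/2}.
\]
The third phase is handled by one nearest-center step, a familiar device in community detection \cite{gao}. No sample splitting is needed.

\begin{algorithm}[ht]
\caption{Refined and pooled cubic test}\label{alg}
\begin{algorithmic}[1]
\Require Layers $A_1,\dots,A_L$; labels $\hat\theta$ with classes $\hat\cC_1,\dots,\hat\cC_{K_0}$; level $\alpha$
\State For each $i$, let $\tilde\theta_i$ minimize $\max_b\big|S(\{i\},\hat\cC_b)/|\hat\cC_b|-\hat\mu^{\hat\theta}_{ab}\big|$ over $a$.
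\State Reject $H_0$ if $|\Tp(\tilde\theta)|$ exceeds the upper $\alpha/2$ quantile of $N(0,1)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Null distribution of the pooled statistic]\label{thm:pool}
Suppose that $H_0$ and Assumptions~\ref{a1}--\ref{a2} hold and that $K$ is bounded.
\begin{enumerate}
\item[(a)] If $m=o(nd^{-3/4})$ and $\PP(\hat\theta\in\cZ_m)\to1$, then $\Tp(\hat\theta)\xrightarrow{d}N(0,1)$.
\item[(b)] Suppose that $\min_{a\ne a'}\max_b|\mu_{ab}-\mu_{a'b}|\ge\zeta\nu$ for a constant $\zeta>0$. There is a constant $\epsilon_0>0$ such that $\Tp(\tilde\theta)\xrightarrow{d}N(0,1)$ whenever $\hat\theta$ has at most $\epsilon_0n$ errors with probability tending to one.
\end{enumerate}
\end{thm}

The separation condition in (b) is Assumption~4 of \cite{qing}, rescaled to allow sparsity. The pooled statistic also has power against positive definite alternatives.

\begin{thm}[Asymptotic power]\label{thm:power}
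Suppose that Assumptions~\ref{a1}--\ref{a2} hold, $K$ is bounded, $K_0<K$, and the smallest eigenvalue of $(\mu_{ab})$ is at least $\zeta\nu$ for a constant $\zeta>0$. Fix $\epsilon>0$. With probability tending to one, $\Tp(z)\ge c_1d^{3/2}$ for all $z\in[K_0]^n$ whose classes each have at least $\epsilon n$ nodes.
\end{thm}

\section{Conclusion}\label{sec:conc}
The cubic test remains calibrated with any number of layers, any diverging total degree, and $o(\min\{n,\sqrt{nd}\})$ communities. It is sensitive to label errors, and for bounded $K$ we have determined how sensitive. Some questions remain open. The logarithmic factors in \eqref{eq:bdd} have not been optimized. When $m\ge1$, Assumption~\ref{a4} restricts $K$ to $o(n^{2/3})$, and we do not claim that this restriction is necessary. Our results for the pooled statistic cover only bounded $K$.

\appendix
\section{Proofs of theoretical results}
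Standard inequalities and Lemmas~\ref{lem:block}--\ref{lem:red} are collected in Appendix~\ref{app:B}. Unless stated otherwise, $\beta=ab$ is a block of $\theta$ and $N_\beta$ is its size. For a pair $e=\{i,j\}$, let $N_e$ be the size of its block, so that $N_e\ge n_{\theta_i}n_{\theta_j}/4$. Put $R=R^\theta$ and $\hat X=\sqrt nR$. Let $\bar X$ be the zero-diagonal matrix of block averages of $X$, and set
\[
\tilde X=X-\bar X,\qquad \bar W=\bar X/\sqrt n,\qquad \tilde W=\tilde X/\sqrt n .
\]
Let $S^+_{ij}=S_{ij}+\nu$ for $i\ne j$ and $S^+_{ii}=0$, so that $|E_{ij}|\le S^+_{ij}$. The $\sigma$-field $\cF$ is generated by all $\hat B^\theta_{\ell,\beta}$. The \emph{type} $\mathsf t$ of a triple of nodes is the multiset of its true labels, and $\hat\tau_{\mathsf t}$ is the sum of $\hat X_{ij}\hat X_{jk}\hat X_{ki}$ over unordered triples of that type. Finally, $r=n^{-1/2}+d^{-3/2}$, and ``w.h.p.'' means with probability tending to one.

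\subsection{Proof of Lemma~\ref{lem:ideal}}
Let $Z$ be $X$ or $E/\sqrt\nu$. Its off-diagonal entries have variances $v_{ij}\in[\delta,1]$ and fourth moments at most $C/q$. We have $\tr Z^3=6\sum_k\xi_k$, where the $\xi_k=\sum_{i<j<k}Z_{ij}Z_{ik}Z_{jk}$ are martingale differences with total variance of order $n^3$. The sum of their conditional variances is $\sum_{i<j<k}Z_{ij}^2v_{ik}v_{jk}$, which has variance at most $Cn^4/q=o(n^6)$.

A term of $\EE\xi_k^4$ vanishes unless each pair $\{i,j\}$ in it is repeated. This leaves one pair, two intersecting pairs, or two disjoint pairs. Hence
\begin{equation}\label{eq:four}
n^{-6}\sum_k\EE\xi_k^4\le Cn^{-5}(n^2q^{-3}+n^3q^{-1}+n^4)\le Cr^2\to0 .
\end{equation}
The martingale central limit theorem applies. Finally, $\operatorname{Var}\Ti=(n-1)(n-2)/n^2\to1$. \qed

\subsection{Proof of Lemma~\ref{lem:true}}
We show that $\tr\tilde X^3-\tr X^3$ and $\tr\hat X^3-\tr\tilde X^3$ have second moments at most $Cn^3/h^2=CnK^2/q$.

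\textbf{Step 1: Centering.} Off the diagonal, $\bar X^2$ is constant on blocks. Thus $\tr(X\bar X^2)=\tr\bar X^3$, and
\[
\tr\tilde X^3-\tr X^3=-3\tr(X^2\bar X)+2\tr\bar X^3 .
\]
Write
\[
\tr(X^2\bar X)=\sum_{i,j,k\text{ distinct}}\ \sum_{e\text{ in the block of }\{i,j\}}N_e^{-1}X_{ik}X_{kj}X_e .
\]
When $e\notin\{\{i,k\},\{k,j\}\}$, the monomials are orthonormal and each occurs at most six times. This part has second moment at most $C\sum_{i,j,k}N_{\{i,j\}}^{-1}\le CnK^2$.

The remaining part is $2\sum N_{\{i,k\}}^{-1}X_{ik}^2X_{kj}$, summed over distinct $i,j,k$ with $\theta_j=\theta_k$. Split $X_{ik}^2=(X_{ik}^2-1)+1$. By orthogonality, the first piece has second moment at most $Cq^{-1}n\sum_eN_e^{-2}\le CnK^2/q$. In the second piece, the coefficient of $X_{kj}$ for $j,k\in\cC_a$ is at most $CK/n_a$. Its second moment is therefore at most $CK^3$.

The variables $Z_{ab}=\sqrt{N_{ab}}\,\bar X_{ab}$, $a\le b$, are independent and centered. They have bounded moments of every order, by \eqref{eq:bern} and $h\to\infty$. Moreover $\tr\bar X^3=\sum_{a,b,c}\kappa_{abc}Z_{ab}Z_{bc}Z_{ca}$ with deterministic $\kappa_{abc}\in[0,8]$. The terms with three distinct labels have total second moment at most $CK^3$. So do the terms with two distinct labels, because the variables $Z_{aa}\sum_{b\ne a}\kappa_{aab}Z_{ab}^2$ are orthogonal in $a$. The terms with one label contribute at most $CK^2$.

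\textbf{Step 2: Rescaling.} On the block $\beta$ we have $\tilde X=\rho_\beta\hat X$, where $\rho_\beta=(\hat D^\theta_\beta/D_\beta)^{1/2}$ is $\cF$-measurable. This also holds when $\hat D^\theta_\beta=0$. With $\rho_{abc}=\rho_{ab}\rho_{bc}\rho_{ca}$,
\[
\tr\hat X^3-\tr\tilde X^3=6\sum_{\mathsf t}(1-\rho_{\mathsf t})\hat\tau_{\mathsf t}.
\]
Lemma~\ref{lem:block}(b) gives $\EE|\rho_\beta-1|^6\le C/h^6$, so $\EE(1-\rho_{\mathsf t})^2\le C/h^2$ by H\"older's inequality. Condition on $\cF$ and apply Lemma~\ref{lem:orth}(b,c). The second moment is at most
\[
Cn^3\max_{\mathsf t}\EE(1-\rho_{\mathsf t})^2+C\,\EE\Big(\sum_a|1-\rho_{aaa}|\Big)^2\le Cn^3/h^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}
We may assume $m\ge1$. Put
\[
\Lambda=\log n,\qquad \psi=m^2d^{3/2}/n^2,\qquad \eta=\big(m+\sqrt{\Lambda/\nu}\big)/s,\qquad Y=S^+/\sqrt d .
\]
Assumption~\ref{a4} says that $\psi$, $m\Lambda^3d^{-3/2}$ and $\Lambda^3\chi$ tend to zero. For large $n$ it follows that $d\ge\Lambda$ and
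\begin{equation}\label{eq:eta}
m\sqrt K(1+\nu)\eta\le2\sqrt\Lambda\,\chi\to0,\qquad \frac{m\Lambda}{s^2\nu}\le m\eta^2\le\eta .
\end{equation}

\textbf{Step 1: An event that does not depend on $z$.} By \eqref{eq:bern} and union bounds, w.h.p., for all $i\ne j$, all $b$, and all sets $U$ with $|U|\le m$,
\begin{equation}\label{eq:E1}
\begin{gathered}
S^+_{ij}\le C(\nu+\Lambda),\qquad S^+(\{i\},[n])\le Cd,\qquad S^+(\{i\},\cC_b)\le C(n_b\nu+\Lambda),\\
S^+(U,U)\le C(m^2\nu+m\Lambda),\qquad (Y^2)_{ij}\le C(\nu+\Lambda^2/d).
\end{gathered}
\end{equation}
For the last bound, condition on row $i$ and use the first two. Lemma~\ref{lem:block} gives, w.h.p.\ for all $\beta$,
\begin{equation}\label{eq:E2}
|\hat\mu^\theta_\beta-\mu_\beta|+|\hat D^\theta_\beta-D_\beta|\le C\nu\eta,\qquad \sum_{e\in\beta}R_e^2\le C\Lambda N_\beta/n .
\end{equation}

Let $W^<$ be the strictly lower triangular part of $W$. We apply the matrix Bernstein inequality with one summand for each layer and pair. For $W^<$, the summands have norm at most $C/\sqrt d$ and the variance parameter is at most $1$. For $\bar W$, let $J_\beta$ be the symmetric indicator matrix of $\beta$. It is supported on two communities, and $\|J_\beta\|\le2\sqrt{N_\beta}$. So the summands have norm at most $C/(s\sqrt d)$, and the variance parameter is $\|\sum_\beta J_\beta^2/(nN_\beta)\|\le4K/n$. Hence, w.h.p.,
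\begin{equation}\label{eq:E3}
\|W^<\|+\|W\|+\|\tilde W\|\le C\sqrt\Lambda,\qquad \|\bar W\|\le C\sqrt{K\Lambda/n}.
\end{equation}

For a node $i$ and a label $a$, define vectors $u,v$ by $u_i=v_i=0$ and
\[
u_j=\frac{E_{ij}}{(nD_{a\theta_j})^{1/2}},\qquad v_j=\frac{\mu_{\theta_i\theta_j}-\mu_{a\theta_j}}{(nD_{a\theta_j})^{1/2}}\qquad(j\ne i).
\]
Then $\|v\|_\infty\le C\sqrt{\nu/n}$. Also, w.h.p., $\|u\|\le C\|W\|\le C\sqrt\Lambda$ and $\|u\|_\infty\le C(\sqrt{\Lambda/n}+\Lambda/\sqrt d)$. We claim that w.h.p., for all $i$ and $a$,
\begin{equation}\label{eq:E4}
|u^\top Wu|+|u^\top Wv|\le C\big(\Lambda^{3/2}\sqrt{(1+\nu)/n}+\Lambda^3d^{-3/2}\big).
\end{equation}
All tail bounds are used with $t=C\Lambda$, which permits a union bound over the indices.

For $k\ne i$, the entry $(Wv)_k$ is independent of row $i$ and has absolute value at most $C\sqrt{\Lambda\nu/n}$, by \eqref{eq:bern}. Applying \eqref{eq:bern} to row $i$ then gives $|u^\top Wv|\le C\Lambda\sqrt{\nu/n}$.

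Next, $u^\top Wu=2\sum_{k\ne i}u_kw_k$ with $w=W^<u$. We have $\|w\|\le C\Lambda$. Conditionally on row $i$, \eqref{eq:bern} gives $|w_k|\le C(\Lambda/\sqrt n+\Lambda^2/d)$ for $k\ne i$. Now condition instead on all pairs that avoid $i$, and reveal the variables $A_{\ell,ik}$ one at a time, in increasing order of $k$. The $w_k$ are predictable. Stop the martingale just before $|w_k|$ or $\sum_{j\le k,\,j\ne i}w_j^2$ exceeds its bound. Freedman's inequality yields
\[
|u^\top Wu|\le C\Lambda\sqrt{\Lambda/n}+C(\Lambda/\sqrt n+\Lambda^2/d)\Lambda/\sqrt d ,
\]
which proves \eqref{eq:E4}. From now on we work on the event where all these bounds hold.

\textbf{Step 2: The fitted parameters.} Fix $z\in\cZ_m$ and let $M=\{i:z_i\ne\theta_i\}$. For $\beta=ab$, let $\beta'$ be the block $ab$ of $z$. Since $m=o(s)$, we have $|\beta'|\asymp N_\beta$. By Lemma~\ref{lem:block}(c),
\[
|\hat\mu^z_\beta-\hat\mu^\theta_\beta|+|\hat D^z_\beta-\hat D^\theta_\beta|\le C\nu\eta_\beta,\qquad \eta_\beta:=\frac1{\nu N_\beta}\sum_{e\in\beta\triangle\beta'}S_e^+ .
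\]
A pair in $\beta\triangle\beta'$ lies inside $M$ or joins $M$ to $\cC_a\cup\cC_b$. Each pair lies in at most two of the sets $\beta\triangle\beta'$. So \eqref{eq:eta} and \eqref{eq:E1} give
\begin{equation}\label{eq:etab}
\max_\beta\eta_\beta\le C\eta,\qquad \sum_\beta N_\beta\eta_\beta\le Cmn .
\end{equation}
Let $R^0$ be the zero-diagonal matrix that uses the true labels with the parameters fitted under $z$. That is, for $e\in\beta$,
\[
R^0_e=\frac{S_e-\hat\mu^z_\beta}{(n\hat D^z_\beta)^{1/2}}=(1+\alpha_\beta)R_e+\gamma_\beta=(1+\alpha'_\beta)\tilde W_e+\gamma_\beta ,
\]
where $|\alpha_\beta|\le C\eta_\beta$, $|\alpha'_\beta|\le C\eta$ and $|\gamma_\beta|\le C\eta_\beta\sqrt{\nu/n}$.

For any block-constant matrix $\alpha$, the entrywise product satisfies
\begin{equation}\label{eq:schur}
\|\alpha\circ Q\|\le\sqrt K\max_\beta|\alpha_\beta|\,\|Q\| .
\end{equation}
Indeed, the rows in any one community form a submatrix of $Q$ times a diagonal matrix. With \eqref{eq:eta}, \eqref{eq:E2} and \eqref{eq:E3}, this gives $\|R\|\le C\sqrt\Lambda$.

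\textbf{Step 3: From $R$ to $R^0$.} Put $F=R^0-R$. By \eqref{eq:eta}, \eqref{eq:E2} and \eqref{eq:etab},
\[
\|F\|_F^2\le C(\Lambda+\nu)m\eta\le C\Lambda^{3/2}\chi .
\]
Hence $|\tr(RF^2)|+|\tr F^3|\le C\Lambda^2\chi$. The linear term is
\[
\tr(R^2F)=2\sum_\beta(\alpha_\beta\phi_\beta+\gamma_\beta\omega_\beta),\qquad \phi_\beta=\sum_{e\in\beta}R_e(R^2)_e,\quad \omega_\beta=\sum_{e\in\beta}(R^2)_e .
\]
The variable $n^{3/2}\phi_{ab}$ is a combination of the $\hat\tau_{abc}$, $c\in[K]$, with coefficients in $\{1,2,3\}$. Lemma~\ref{lem:orth} gives $\EE\phi_\beta^2\le CN_\beta/n^2$.

Split $n\omega_{ab}$ according to the label $c$ of the middle node of the path. By Lemma~\ref{lem:orth}(b), the $c$th part has second moment at most $CN_{ab}n_c$. The parts with $c\notin\{a,b\}$ are independent. Their means are zero if $a\ne b$, and $O(n_a)$ if $a=b$ by Lemma~\ref{lem:orth}(a). Therefore $\sum_\beta\EE\omega_\beta^2/N_\beta\le C(K^2/n+K^3/n^2)\le CK^2/n$.

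The variable $\Xi=\sum_\beta(\phi_\beta^2+\nu\omega_\beta^2/n)/N_\beta$ does not depend on $z$, and $\EE\Xi\le C(1+\nu)K^2/n^2$. By Cauchy--Schwarz, \eqref{eq:etab}, \eqref{eq:eta} and $K^{3/2}/n\le\chi$,
\[
\max_z|\tr(R^2F)|^2\le Cmn\eta\,\Xi=O_P(\sqrt\Lambda\,\chi^2).
\]
Thus $\tr((R^0)^3)-\tr R^3=o_P(1)$ uniformly in $z$.

\textbf{Step 4: From $R^0$ to $R^z$.} These two matrices agree on pairs that avoid $M$, and their entries are bounded in absolute value by those of $CY$. For a node $i$ and a label $a$, define $x$ by $x_i=0$ and
\[
x_j=(S_{ij}-\hat\mu^z_{a\theta_j})/(n\hat D^z_{a\theta_j})^{1/2}\qquad(j\ne i).
\]
Outside $M$, this is row $i$ of $R^z$ when $a=z_i$, and row $i$ of $R^0$ when $a=\theta_i$. Separating triangles with one node in $M$ from those with more, we obtain
\begin{equation}\label{eq:split}
|\tr((R^z)^3)-\tr((R^0)^3)|\le6m\max_{i,a}|x^\top R^0x|+C\sum_{i,j\in M}Y_{ij}(Y^2)_{ij}.
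\end{equation}
By \eqref{eq:E1}, the last sum is at most
\[
C(m^2\nu+m\Lambda)d^{-1/2}(\nu+\Lambda^2/d)\le C\big(\psi+\Lambda\sqrt\chi+\Lambda^2\chi+m\Lambda^3d^{-3/2}\big)\to0 .
\]

Write $R^0=\Gamma+\alpha'\circ\tilde W+\tilde W$, where $\Gamma$ has entries $\gamma_\beta$ and zero diagonal. By \eqref{eq:E1}, $\sum_{j\in\cC_b}|x_j|\le Cn_b(\nu+\Lambda/s)/\sqrt d$. So \eqref{eq:etab} gives
\[
m|x^\top\Gamma x|\le Cm^2(\nu+\Lambda/s)^2/\sqrt d\le C(\psi+\Lambda^2\chi).
\]
Let $y=u+v$. Then $|x_j|\le CY_{ij}$ and $|x_j-y_j|\le C\eta Y_{ij}$, while $\sum_jY_{ij}^2\le C(\nu+\Lambda)$. By \eqref{eq:schur}, \eqref{eq:E3} and \eqref{eq:eta},
\[
m\big|x^\top(\alpha'\circ\tilde W+\tilde W)x-y^\top\tilde Wy\big|\le Cm\sqrt K\eta\sqrt\Lambda(\nu+\Lambda)\le C\Lambda^2\chi .
\]
Finally, $y^\top\tilde Wy=u^\top(W-\bar W)(u+2v)+v^\top\tilde Wv$. By \eqref{eq:E3} and \eqref{eq:E4},
\[
m|u^\top(W-\bar W)(u+2v)|\le C\big(\Lambda^{3/2}\sqrt\chi+m\Lambda^3d^{-3/2}\big).
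\]
Let $v'$ be given by the formula for $v$ at every coordinate, including $i$. It is constant on communities, and $\tilde W$ sums to zero on each block, so $v'^\top\tilde Wv'=0$. Hence $v^\top\tilde Wv=-2v_i'(\tilde Wv')_i$. Since $|\tilde W_{ij}|\le CY_{ij}$, we get $m|v^\top\tilde Wv|\le Cm(\nu/n)\sqrt d\le C\psi$.

The right side of \eqref{eq:split} therefore tends to zero uniformly in $z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:true} and~\ref{lem:unif} give the first claim. The second follows from Lemma~\ref{lem:ideal} and Slutsky's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:K}}
\textbf{Part (a).} Let $\hat p$ be the edge density. Let $e_1,e_2,e_3$ count edges, two-edge paths and triangles. Then
\[
\tfrac16\tr((\hat E^\theta)^3)=e_3-\hat pe_2+\hat p^2(n-2)e_1-\hat p^3\tbinom n3 .
\]
By Chebyshev's inequality, $e_1/n\to d/2$ and $e_2/n\to d^2/2$ in probability. So the right side is $e_3-d^3/6+o_P(1)$. The count $e_3$ converges in distribution to $\mathrm{Poisson}(d^3/6)$ \cite[Theorem~3.19]{jlr}, and $n\hat p(1-\hat p)\to d$ in probability.

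\textbf{Part (b).} Here $K=n\sqrt q/h\to\infty$, and $T(\theta)=\sqrt6\,n^{-3/2}\sum_{\mathsf t}\hat\tau_{\mathsf t}$. By Lemma~\ref{lem:orth}, the sum over types with a repeated label has second moment $O(K^2s^3)=o(n^3)$, and the other types are orthogonal.

Condition on $\cF$ and suppose that $a\ne b$ and $\hat D^\theta_{ab}>0$. The $s^2$ entries of $\hat X$ in this block are exchangeable, have variance one, and sum to zero. Their covariances are thus $-1/(s^2-1)$. A triangle of type $abc$ with distinct labels shares one pair with $3(s-1)$ triangles of that type, and no pair with $s^3-3s+2$ of them. Therefore
\[
\EE\hat\tau_{abc}^2=\pi_{ab}\pi_{bc}\pi_{ca}\,s^3\Big(1+\frac{3(s-1)}{(s^2-1)^2}-\frac{s^3-3s+2}{(s^2-1)^3}\Big),
\]
which simplifies to the stated formula.

Suppose that $\nu\to0$. Along a subsequence, either $s$ is bounded and $\pi_{ab}\le s^2\nu\to0$, or $s\to\infty$ and $1-\pi_{ab}\ge(1-\nu)^{s^2}\ge c_1$. If instead $(L,s)=(1,2)$, then $\pi_{ab}\le7/8$, and $(32/27)(7/8)^3<1$. In all these cases $\liminf\EE T(\theta)^2<1$, which excludes the limit $N(0,1)$ by Fatou's lemma.

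If $\nu\to\infty$, then $s$ is bounded. Comparing two pairs in each layer gives $1-\pi_{ab}\le e^{-2D_{ab}}\to0$, so $\liminf\EE T(\theta)^2>1$. It remains to check uniform integrability. The sum $\sum_{a<b<c}\hat\tau_{abc}$ is a martingale in $c$. For fixed $c$, its terms are independent and centered given the blocks that involve $c$. Each term has bounded fourth moment by Lemma~\ref{lem:block}(a). Two applications of Burkholder's inequality bound the fourth moment of the sum by $CK^6$. The second moment would therefore converge to one under a $N(0,1)$ limit, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:m}}
In this model $g=\nu/2$, $D_{12}\ge3\nu/8$ and $D_{22}/D_{12}\ge4/3$.

\textbf{Part (a).} Let $M$ be the set of moved nodes, and put $U=\cC_1\setminus M$, $V=\cC_2$ and $f=2m/n$. The hypothesis gives $m^{4/3}\nu\ge c_1n^{1/3}$, so $m\sqrt\nu\to\infty$ and $m^{3/2}\nu\to\infty$. By Lemma~\ref{lem:red}(a), $\hat D^z_{ab}/D_{ab}\to1$ in probability.

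Off the diagonal, $\Delta=\hat E^z-E$ is constant on each pair of the groups $M,U,V$. The averages of $E$ over the blocks of $z$ are $O_P(\sqrt\nu/n)=o_P(fg)$. Averaging $\EE S$ over these blocks therefore gives
\begin{gather*}
\Delta_{MU}=(1+o_P(1))g,\qquad \Delta_{MV}=-(1+o_P(1))g,\qquad \Delta_{UV}=-(1+o_P(1))fg,\\
\Delta_{VV}=\Delta_{MM}=(2+o_P(1))fg,\qquad \Delta_{UU}=o_P(fg).
\end{gather*}
Expand each triangle product of $E+\Delta$, and group the triangles by the pattern of groups that they meet. The weights $(n\hat D^z)^{-1/2}$ are constant within a pattern.

Among terms with three factors $\Delta$, the patterns $MUV$ and $MVV$ each sum to $(1+o_P(1))m^2ng^3/2$. All other patterns give $o_P(m^2n\nu^3)$. After weighting, these terms contribute $(1+o_P(1))b_n$ to $T(z)$.

In the terms with two factors $\Delta$, the coefficient of $E_{ij}$ is constant on pairs of groups. It is $O_P(n\nu^2)$ if $i,j\in M$, and $O_P(m\nu^2)$ otherwise. By orthogonality these terms total $O_P(mn\nu^{5/2})$. Likewise, the terms with one factor $\Delta$ total $O_P(\nu^2n\sqrt m+f\nu^2n^{3/2})$. Both quantities are $o_P(m^2n\nu^3)$.

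Among the weighted terms with no factor $\Delta$, every pattern is $O_P(1)$, and the patterns meeting $M$ are $O_P(\sqrt{m/n})$. The same is true in $\Ti$. These terms thus sum to $\Ti+o_P(1)$, which proves (a).

\textbf{Part (b).} We may pass to subsequences and decrease $m$. If $nd^{-3/4}=O(1/r)$, the claim follows from (a). So we may assume that $mr\to\infty$ and $m=o(nd^{-3/4})$. For $i\in\cC_1$ let
\[
\xi_i=d^{-3/2}\sum_{j<k\text{ in }\cC_2}E_{ij}E_{ik}E_{jk}.
\]
Given the pairs inside $\cC_2$, these variables are independent, and w.h.p.\ their conditional variances sum to at least $c_1$. As in \eqref{eq:four}, $\sum_i\EE\xi_i^4\le Cr^2$. By Chebyshev's inequality, $\sum_i\xi_i^2\ge c_1$ w.h.p.

We next find $J\subset\cC_1$ with $|J|=O_P(r^{-2})$ and $\sum_{i\in J}\xi_i^2\ge c_1$ w.h.p. If $n=O(d^3)$, take $J=\cC_1$. If $d^3=o(n)$, let $t_i=\sum_{j<k\text{ in }\cC_2}S_{ij}S_{ik}S_{jk}$ and $J=\{i\in\cC_1:t_i>0\}$. Then $\EE|J|\le d^3$. Expanding $S=\EE S+E$ gives
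\[
\EE(t_i-d^{3/2}\xi_i)^2\le C(n^4\nu^6+n^3\nu^5+n^2\nu^4)\le Cd^6/n^2 ,
\]
so $\EE\sum_{i\notin J}\xi_i^2\le Cd^3/n\to0$, as required.

By H\"older's inequality, $\sum_J|\xi_i|\ge(\sum_J\xi_i^2)^{3/2}(\sum_J\xi_i^4)^{-1/2}$. Hence $(\sum_J|\xi_i|)^{-1}=O_P(r)$. Take the $\min(m,|J|)$ terms in $J$ that are largest in absolute value, and keep those of the dominant sign. This gives a set $M$ with $|M|\le m$ and
\[
\Big|\sum_{i\in M}\xi_i\Big|\ge\tfrac12\min\{1,m/|J|\}\sum_{i\in J}|\xi_i|\to\infty\quad\text{in probability}.
\]

Let $z$ move $M$ to label $2$. By Lemma~\ref{lem:red}(b), replacing $\hat E^z$ by $E$ changes $T(z)$ by $o_P(1)$. The set $M$ is determined by the pairs not inside $\cC_1$. Condition on those pairs. For a pattern with at least two nodes in $\cC_1$, the triangle sum of $E$ is then a combination of orthogonal monomials in the pairs inside $\cC_1$. Its conditional second moment is at most a constant times that of the sum over all triangles with at least two nodes in $\cC_1$. So it is $O_P(d^{3/2})$. The triangle sum inside $\cC_2$ is also $O_P(d^{3/2})$, and $\sum_{i\in\cC_1}\xi_i=O_P(1)$. Consequently
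\[
T(z)=\frac{\sqrt6\,\nu^{3/2}}{(\hat D^z_{22})^{1/2}}\Big(\frac1{\hat D^z_{22}}-\frac1{\hat D^z_{12}}\Big)\sum_{i\in M}\xi_i+O_P(1).
\]
By Lemma~\ref{lem:red}(a), the coefficient is bounded away from zero w.h.p. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}
By Lemma~\ref{lem:red}, uniformly on $\cZ_m$, the numerator of $\Tp(z)$ is $\tr E^3+o_P(d^{3/2})$. Its denominator is $(1+o_P(1))\sqrt{\operatorname{Var}\tr E^3}\asymp d^{3/2}$. Part (a) now follows from Lemma~\ref{lem:ideal}.

For (b), \eqref{eq:bern} with $t=2n$ and a union bound give, w.h.p.,
\begin{equation}\label{eq:cut}
|E(U,V)|\le C\big(\sqrt{|U|nd}+n\big)\quad\text{for all }U,V\subset[n].
\end{equation}
Suppose that $\hat\theta$ has at most $\epsilon_0n$ errors, where $\epsilon_0\le c_0/(2K)$. Then $|\hat\mu^{\hat\theta}_{ab}-\mu_{ab}|\le C\nu(\epsilon_0+d^{-1/2})$, and
\[
\big|S(\{i\},\hat\cC_b)/|\hat\cC_b|-\mu_{\theta_ib}\big|\le C\nu(\epsilon_0+1/n)+C|E(\{i\},\hat\cC_b)|/n .
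\]
If $\epsilon_0$ is small enough, $\tilde\theta_i\ne\theta_i$ therefore forces $|E(\{i\},\hat\cC_b)|\ge c_1d$ for some $b$. Let $U$ be the set of such nodes for a given $b$ and a given sign. By \eqref{eq:cut}, $c_1d|U|\le C(\sqrt{|U|nd}+n)$, so $|U|\le Cn/d$. Thus $\tilde\theta$ has at most $Cn/d=o(nd^{-3/4})$ errors w.h.p., and (a) applies. \qed

\subsection{Proof of Theorem~\ref{thm:power}}
Let $P=(\mu_{\theta_i\theta_j})$, with its diagonal included. Let $\Pi$ be the orthogonal projection onto vectors that are constant on the classes of $z$. Put $\Delta=\hat E^z-E$ and $\Delta_0=P-\Pi P\Pi$. On the event \eqref{eq:cut}, uniformly in $z$, the entries of $\Delta-\Delta_0$ are $o(\nu)$ off the diagonal and $O(\nu)$ on it. Hence $\tr\Delta^3=\tr\Delta_0^3+o(d^3)$.

With $P_\perp=(I-\Pi)P(I-\Pi)\succeq0$, the Courant--Fischer theorem gives
\[
\tr\Delta_0^3=\tr P_\perp^3+3\tr(\Pi PP_\perp P\Pi)\ge\lambda_{K_0+1}(P)^3\ge(\zeta\nu\min_an_a)^3\ge c_1d^3 .
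\]

Off the diagonal, $\Delta$ and $\Delta^2$ are constant on pairs of classes of the common refinement of $\theta$ and $z$. So \eqref{eq:cut} gives $|\tr(E\Delta^2)|\le Cd^{5/2}$. It also gives $\|E1_U\|_1\le Cn\sqrt d$ for all $U$. Moreover $\|E1_U\|_3^3\le\sum_kS^+(\{k\},[n])^3=O_P(nd^3)$. By Cauchy--Schwarz, $\max_U\|E1_U\|^2=O_P(nd^{7/4})$. Therefore
\[
|\tr(E^2\Delta)|\le C\nu\big(\max_U\|E1_U\|^2+\|E\|_F^2\big)=O_P(d^{11/4}).
\]
Since $\tr E^3=O_P(d^{3/2})$, the numerator of $\Tp(z)$ is at least $c_1d^3$ w.h.p. The denominator is at most $Cd^{3/2}$, because $\hat D^z\le\hat\mu^z\le2\nu$. It is nonzero, since otherwise the numerator would vanish. \qed

\section{Useful theoretical results}\label{app:B}
\subsection{Standard inequalities}
We use the following published results, with $t\ge1$.
\begin{itemize}
\item \emph{Bernstein--Freedman} \cite{freedman}. Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$. Its final value has absolute value at most $C(\sigma\sqrt t+bt)$ with probability at least $1-2e^{-t}$. In particular, for deterministic $(w_e)$, each of the following bounds holds with this probability:
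\begin{equation}\label{eq:bern}
\Big|\sum_ew_eE_e\Big|\le C\big(\|w\|\sqrt{\nu t}+\|w\|_\infty t\big),\qquad \sum_e|w_e|S_e^+\le C\big(\nu\|w\|_1+\|w\|_\infty t\big).
\end{equation}
\item \emph{Matrix Bernstein} \cite[Theorem~1.6]{tropp}. Let $Z_k$ be independent centered $n\times n$ matrices with $\|Z_k\|\le b$. Suppose that $\|\sum\EE Z_kZ_k^\top\|$ and $\|\sum\EE Z_k^\top Z_k\|$ are at most $\sigma^2$. Then $\|\sum Z_k\|\le C(\sigma\sqrt t+bt)$ with probability at least $1-2ne^{-t}$.
\item \emph{Bounded differences} \cite{mcd}. If a function of independent variables changes by at most $b_k$ when the $k$th variable changes, then it exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/\sum b_k^2)$.
\item \emph{Martingale central limit theorem and Burkholder's inequality} \cite{hall}. For an array of martingale differences $\xi_k$, if the conditional variances sum to $1+o_P(1)$ and $\sum\EE\xi_k^4\to0$, then $\sum\xi_k\xrightarrow{d}N(0,1)$. For any martingale differences, $\|\sum\xi_k\|_{L^4}^2\le C\sum\|\xi_k\|_{L^4}^2$.
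\end{itemize}

\subsection{Estimation in one block}
Given $\cF$, the edges in each layer of each block form a uniformly random subset of prescribed size, independently over layers and blocks. So the blocks of $\hat X$ are conditionally independent. The entries in one block are conditionally exchangeable and sum to zero.

\begin{lem}\label{lem:block}
Let $\beta=ab$ have $N$ pairs, and let $\cV=N^{-1}\sum_{e\in\beta}\hat X_e^2$.
\begin{enumerate}
\item[(a)] $\EE[\cV\mid\cF]=1\{\hat D^\theta_\beta>0\}$, and $\PP(\sqrt{\cV}>1+x\mid\cF)\le e^{-x^2/2}$ for $x>0$.
\item[(b)] For $t\ge1$, with probability at least $1-4e^{-t}$,
\[
|\hat\mu^\theta_\beta-\mu_\beta|+|\hat D^\theta_\beta-D_\beta|\le C\big(\sqrt{\nu t/N}+(t+\nu)/N\big).
\]
\item[(c)] If the block $\beta'=ab$ of $z$ is nonempty, then
\[
|\hat\mu^z_{ab}-\hat\mu^\theta_{ab}|+|\hat D^z_{ab}-\hat D^\theta_{ab}|\le\frac2{|\beta'|}\sum_{e\in\beta\triangle\beta'}(S_e+\hat\mu^\theta_{ab}).
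\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\hat B_\ell,\hat\mu,\hat D$ for the estimates under $\theta$. Let $f(x)=x(1-x)$, which is $1$-Lipschitz on $[0,1]$.

(a) Suppose that $\hat D>0$. Then $\sqrt\cV=\|\sum_\ell Z_\ell\|$, where $Z_\ell=((A_{\ell,e}-\hat B_\ell)/(N\hat D)^{1/2})_{e\in\beta}$. Given $\cF$, these vectors are independent and centered. Their squared norms $f(\hat B_\ell)/\hat D$ are fixed and sum to one. This gives the mean of $\cV$. The tail bound follows from bounded differences with $b_\ell=2\|Z_\ell\|$.

(b) The bound for $\hat\mu$ is \eqref{eq:bern}. Next, $\EE\hat D=(1-1/N)D_\beta$. With primes denoting an independent copy, Jensen's inequality and symmetry give
\[
\EE e^{\lambda(f(\hat B_\ell)-\EE f(\hat B_\ell))}\le\EE\cosh\big(\lambda(f(\hat B_\ell)-f(\hat B'_\ell))\big)\le\EE e^{\lambda(\hat B_\ell-\hat B'_\ell)} .
\]
So the moment generating function of $\hat D-\EE\hat D$ is at most that of $\hat\mu-\hat\mu'$. The latter variable is a sum of independent centered terms bounded by $1/N$, with total variance at most $2\nu/N$. Bernstein's bound depends only on the moment generating function, so it applies to $\hat D$.

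(c) The left side is at most $2\sum_\ell|\hat B^z_{\ell,ab}-\hat B_\ell|$. Since $\sum_{e\in\beta}(A_{\ell,e}-\hat B_\ell)=0$, we have $|\beta'|\,|\hat B^z_{\ell,ab}-\hat B_\ell|\le\sum_{e\in\beta\triangle\beta'}(A_{\ell,e}+\hat B_\ell)$. Now sum over $\ell$.
\end{proof}

\subsection{Conditional moments of residual subgraph sums}
For a set $G$ of pairs, write $\hat X_G=\prod_{e\in G}\hat X_e$.

\begin{lem}\label{lem:orth}
The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] If $|G|,|G'|\le3$, then $|\EE[\hat X_G\hat X_{G'}\mid\cF]|\le C\prod_{e\in G\triangle G'}N_e^{-1/2}$.
\item[(b)] If $\mathcal G$ is a family of triangles or two-edge paths whose node sets all have the same type, then $\EE[(\sum_{G\in\mathcal G}\hat X_G)^2\mid\cF]\le C|\mathcal G|$.
\item[(c)] For $\mathsf t\ne\mathsf t'$, we have $\EE[\hat\tau_{\mathsf t}\hat\tau_{\mathsf t'}\mid\cF]=0$ unless $\mathsf t=aaa$ and $\mathsf t'=bbb$ for some $a,b$. In that case its absolute value is at most $C$.
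\end{enumerate}
\end{lem}

\begin{proof}
(a) The expectation factors over blocks. Suppose that a block of size $N$ contributes $u$ distinct pairs, with exponents in $\{1,2\}$ that sum to $k$. By exchangeability, we may average over all ordered choices of $u$ distinct pairs, of which there are at least $c_1N^u$. By inclusion--exclusion, the sum over these choices is a bounded combination of products of the power sums $p_j=\sum_e\hat X_e^j$, each product having total degree $k$. Now $p_1=0$, and $|p_j|\le(N\cV)^{j/2}$ for $j\ge2$. By Lemma~\ref{lem:block}(a), the factor is at most $CN^{k/2-u}$ in absolute value. Finally, $2u-k$ is the number of exponents equal to one.

(b) Let $G,G'\in\mathcal G$ have node sets $I,I'$. Every node of $I\triangle I'$ lies on a pair of $G\triangle G'$. The sets $I\setminus I'$ and $I'\setminus I$ carry the same multiset of labels. So the bound in (a) is at most
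\[
C\prod_{i\in I\triangle I'}n_{\theta_i}^{-1/2}=C\prod_{i\in I'\setminus I}n_{\theta_i}^{-1}.
\]
For fixed $G$, the sum of this expression over $G'$ is bounded.

(c) Suppose that $\mathsf t$ contains at least two labels, and let $\beta$ be any block that it uses. We claim that $\hat\tau_{\mathsf t}$ has mean zero given $\cF$ and all blocks other than $\beta$. This is clear if each triangle uses $\beta$ once. Otherwise $\mathsf t=aab$ and $\beta=ab$. By exchangeability, the conditional mean is then a multiple of $\sum_{e\in aa}\hat X_e=0$.

The set of blocks used by such a type has the form $\{ab,bc,ca\}$ or $\{aa,ab\}$. It is not contained in the set used by any other type. We can therefore choose $\beta$ not used by $\mathsf t'$, which gives orthogonality. Finally, $\hat\tau_{aaa}$ and $\hat\tau_{bbb}$ are conditionally independent. By (a) with $G'=\emptyset$, $|\EE[\hat\tau_{aaa}\mid\cF]|\le Cn_a^3N_{aa}^{-3/2}\le C$.
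\end{proof}

\subsection{Uniform control of label errors for every diverging degree}
The \emph{cells} of $z$ are the sets $\{i:\theta_i=a,\ z_i=b\}$. Write
\[
\tau(Q;U,V,Z)=\sum_{i\in U,\,j\in V,\,k\in Z}Q_{ij}Q_{jk}Q_{ki}.
\]

\begin{lem}\label{lem:red}
Suppose that Assumptions~\ref{a1}--\ref{a2} hold and that $K$ is bounded. Put $\epsilon=\max(m/n,1/d)$ and $\kappa=\epsilon+(nd)^{-1/2}$. The following hold uniformly in $z\in\cZ_m$.
\begin{enumerate}
\item[(a)] If $m=o(n)$, then $\hat\mu^z_{ab}-\mu_{ab}=O_P(\nu\kappa)$ and $\hat D^z_{ab}/D_{ab}=1+o_P(1)$.
\item[(b)] If $m=o(nd^{-3/4})$, then $\tau(\hat E^z;U,V,Z)-\tau(E;U,V,Z)=o_P(d^{3/2})$ for all cells $U,V,Z$.
\end{enumerate}
\end{lem}

\begin{proof}
There are at most $\exp(\epsilon n\log(ed))$ sets of size at most $\epsilon n$. By \eqref{eq:bern}, w.h.p.\ all such sets $U,V$ satisfy
\begin{equation}\label{eq:small}
S^+(U,[n])\le C\epsilon nd,\qquad S^+(U,V)\le C(\epsilon d|V|+\epsilon n\log d).
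\end{equation}
(If $\epsilon n<1$, there is nothing to prove.) Part (a) follows from the first bound, Lemma~\ref{lem:block}(b,c), and $\operatorname{Var}\hat\mu^\theta_{ab}\le C\nu/n^2$.

For (b), note that $\epsilon=o(d^{-3/4})$. Also $\epsilon d/\sqrt n\to0$: this quantity equals $n^{-1/2}$ if $\epsilon=1/d$, and is at most $\epsilon^{3/2}d$ if $\epsilon\ge1/n$. Hence
\begin{equation}\label{eq:kap}
\epsilon\kappa+\kappa^3=o(d^{-3/2}).
\end{equation}
Let $M$ be the set of errors of $z$. By \eqref{eq:small}, $S^+(M,M)=o(n/\sqrt d)$. Off the diagonal, $\Delta=\hat E^z-E$ is constant on pairs of cells. It is $O_P(\nu)$ on pairs that meet $M$, and $O_P(\nu\kappa)$ on the others. We expand $\tau(E+\Delta;U,V,Z)$.

\emph{Terms with at least two factors $\Delta$.} For distinct $i\in U$ and $j\in V$, the sum $\sum_{k\in Z}\Delta_{ik}\Delta_{kj}$ does not depend on $i,j$. According as both, one or neither of $U,V$ lie in $M$, it is $O_P(d^2/n)$ times
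\[
1,\qquad\kappa,\qquad\epsilon+\kappa^2 .
\]
In the same three cases, $|E(U,V)|+|\Delta(U,V)|$ is
\[
o_P(n/\sqrt d),\qquad O_P(\epsilon nd),\qquad O_P(\kappa nd).
\]
Here we used \eqref{eq:small} and $E(\cC_a,\cC_b)=O_P(\sqrt{nd})$. By \eqref{eq:kap}, all three products are $o_P(d^{3/2})$.

\emph{Terms with one factor $\Delta$.} Let $y_k=(S^+(\{k\},[n])-3d)_+$. The row sum has mean at most $2d$ and fourth central moment at most $Cd^2$. So $\EE y_k^2\le C$ and $\|y\|^2=O_P(n)$.

Let $x_k=S^+(M,\{k\})$, so that $x_k\le3d+y_k$. By \eqref{eq:small}, the $j$th largest entry of $x$ is at most $C(\epsilon d+\log d+\epsilon n\log d/j)$. Since $\sum_{j\ge1}\min(a/j,3d)^2\le6ad$ for $a>0$, we get
\[
\|x\|^2\le C\big(n\epsilon^2d^2+n\log^2d+n\epsilon d\log d+\|y\|^2\big)=o_P(n\sqrt d).
\]

Up to the order of the cells, each remaining term is $\Delta_{UV}\Omega(U,Z,V)$, where
\[
\Omega(U,Z,V)=\sum_{i\in U,\,k\in Z,\,j\in V,\ i\ne j}E_{ik}E_{kj}.
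\]
Each cell is a subset of $M$, or a community minus a subset of $M$. By trilinearity, we may take each argument of $\Omega$ to be a subset of $M$ or a whole community. The coefficient is always $O_P(\nu)$, and it is $O_P(\nu\kappa)$ when both $U$ and $V$ are communities. As $\nu n\sqrt d=d^{3/2}$, it suffices to show that $\Omega$, respectively $\kappa\Omega$, is $o_P(n\sqrt d)$. Up to symmetry there are five cases.
\begin{enumerate}
\item If $U,V\subset M$, then $|\Omega|\le\|x\|^2$.
\item If $U,Z\subset M$, then $|\Omega|\le\sum_{k\in M}x_k(3d+y_k)\le3dS^+(M,M)+\|x\|\,\|y\|$.
\item Suppose that only $U\subset M$. Put $w_k=E(\{k\},V\setminus\{i\})$ for $k\ne i$. These variables are independent of row $i$, and $\EE w_k^4\le Cd^2$. Hence
\[
\EE\,\Omega(\{i\},Z,V)^4\le\EE\Big[3\nu^2\Big(\sum_kw_k^2\Big)^2+\nu\sum_kw_k^4\Big]\le Cd^4 .
\]
H\"older's inequality over $i\in U$ gives $|\Omega|=O_P(\epsilon^{3/4}nd)$.
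\item If only $Z\subset M$, then $|\Omega|\le\sum_{k\in M}(3d+y_k)^2=O_P(\epsilon nd^2+n)$.
\item If all three sets are communities, then $\Omega=O_P(d\sqrt n)$ by orthogonality.
\end{enumerate}
In the first three cases $\Omega=o_P(n\sqrt d)$. In the last two, $\kappa\Omega=o_P(n\sqrt d)$, by \eqref{eq:kap} and $\kappa\sqrt{d/n}\to0$.
\end{proof}

\end{document}
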